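# A Short Proof of the Learnability of BosonSampling States

Claude

*Autonomous unpublished manuscript*

A *BosonSampling state* is a state $|\psi\rangle=\mathcal U|\boldsymbol f\rangle$ obtained by applying a Gaussian unitary to an $n$ mode Fock state. Sampling the photon counts of such states is believed to be classically hard [1], and Aaronson and Grewal asked whether they can still be learned efficiently [2]. Iosue, Wang, Datta, Ghosh, Oh, Fefferman, and Gorshkov proved that they can [3]. Their algorithm sorts the modes into blocks of equal occupation number and then learns each block, so its analysis must follow errors through several degenerate decompositions. This suggests a question:

*Can a BosonSampling state be learned one mode at a time, with no blocks at all?*

We show that it can. The result is a short, self-contained proof of the main theorem of [3], with somewhat better bounds.

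Let $\boldsymbol r=(x_1,\dots,x_n,p_1,\dots,p_n)$ with $[x_j,p_j]=i$, and write $\mathcal U^\dagger\boldsymbol r\,\mathcal U=S\boldsymbol r+d$ with $S$ symplectic. Put $e^s=\|S\|=\|S^{-1}\|$ and $F=\max(1,f_1,\dots,f_n)$. For $u\in\mathbb R^{2n}$, define the central moments

$$\mu_t(u)=\langle\psi|\,(u\cdot(\boldsymbol r-d))^t\,|\psi\rangle .$$

**Theorem 1** (Informational completeness [3])**.** *No other state has the same moments up to order four as $|\psi\rangle$.*

**Theorem 2** (Algorithmic efficiency)**.** *There are an absolute constant $c>0$ and a deterministic algorithm with the following property. Its input is a vector $d'$ and real homogeneous polynomials $\mu_2',\mu_4'$ of degrees two and four. Suppose that $\|d'-d\|\le\varepsilon_0$, and that $|\mu_2'-\mu_2|\le\varepsilon_1$ and $|\mu_4'-\mu_4|\le\varepsilon_2$ on the unit sphere. Set*

$$\varepsilon=e^s\varepsilon_0+F^2e^{2s}\varepsilon_1+e^{4s}\varepsilon_2 .$$

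*If $n^2F\varepsilon\le c$, then in time $\mathrm{poly}(n,\log F)$ the algorithm returns a Gaussian unitary $\mathcal V$ and a Fock state $|\boldsymbol g\rangle$ with*

$$|\langle\boldsymbol f|\mathcal U^\dagger\mathcal V|\boldsymbol g\rangle|^2\ge1-O(nF^2\varepsilon^2).\tag{1}$$

**Corollary 3** (Sample complexity)**.** *For $\gamma,\delta\in(0,1)$, heterodyne measurements on*

$$N=O\big((n^8+n^5/\gamma)\,F^8e^{16s}\log(2n/\delta)\big)$$

*copies of $|\psi\rangle$, followed by $\mathrm{poly}(N)$ computation, give fidelity at least $1-\gamma$ with probability at least $1-\delta$.*

As in [3], we treat matrix diagonalization, singular value decomposition, and Williamson decomposition as polynomial time routines.

**Technical obstacles and comparison to related work.** The formal statement of [3, Theorem 2] takes $d=0$ and assumes estimates $\Lambda^{(t)\prime}$, $t=1,2$, of the matrices of moments of order $2t$, with norm errors $\varepsilon_t$. It guarantees overlap

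$$1-O\big(\varepsilon_1n^2e^{3s}F^3+\varepsilon_2n^2e^{6s}F\big).\tag{2}$$

(Its informal version suppresses the squeezing $s$.) To recover (2), apply our Theorem 2 with $d'=0$ and $\mu'_{2t}(u)=\operatorname{Re}\,(u^{\otimes t})^T\Lambda^{(t)\prime}u^{\otimes t}$. The expression inside the $O$ in (2) is at least $n^2F\varepsilon$. So (1) implies (2) when $n^2F\varepsilon\le c$, and otherwise (2) holds for any output. Table 1 compares the sample complexities. We do not track absolute constants, which [3] does in the linear optical case.

| | Sample complexity | Time complexity |
|---|---|---|
| Doped Gaussian state learning [4] | $\exp(n)$ | $\exp(n)$ |
| Classical shadows [5] | $\mathrm{poly}(n)$ | $\exp(n)$ |
| Iosue et al. [3, Corollary 3] | $O(n^8\gamma^{-2}F^{10}e^{20s}L)$ | polynomial |
| This work | $O((n^8+n^5\gamma^{-1})F^8e^{16s}L)$ | polynomial |

Table 1: The cost of learning a BosonSampling state, with $L=\log(2n/\delta)$.

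The obstacle is degeneracy: second moments cannot separate modes with equal occupation. The proof in [3] first treats equal occupations, by extracting a degenerate eigenspace of the fourth moments and simultaneously diagonalizing a family of matrices built from it. It reduces the general case to this one using a bound on the distance to the nearest block diagonal state, together with perturbation theory for symplectic diagonalization [6].

We need none of these steps. The fourth cumulant is a sum of one term per occupied mode, whatever the occupations are, and a single averaging identity isolates these terms one by one. The only eigenvectors that we perturb are top eigenvectors with a gap.

Several ideas are borrowed.

- Finding independent sources from fourth-order statistics by local search is classical independent component analysis [7, 8]. Reading sources off as eigenvectors of a cumulant matrix is also standard [9, 10].
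- Arora, Ge, Moitra, and Sachdeva [11] prove the closest analogue of our Lemma 5, for real sources. From them we take the idea of searching orthogonally to the sources already found and then refining in the whole space. Our search uses $45^\circ$ steps and only has to produce an eigenvalue gap, which keeps its analysis short.
- Lemma 4 is a direct proof of the case we need of a stability property established in [6].
- The quartic parent Hamiltonian and the proof of Theorem 1 are from [3], as is the analogue of (3) for equal occupations. We also use that Hamiltonian as a fidelity witness, in the spirit of [12].

## Techniques and proof

Throughout, $n^2F\varepsilon\le c$ with $c$ sufficiently small, and implied constants are absolute and independent of $c$. We identify $(a,b)\in\mathbb R^{2n}$ with $a+ib\in\mathbb C^n$. Multiplication by $i$ is then a real matrix $J$, a real matrix $T$ is symplectic when $T^TJT=J$, and the unitaries are the orthogonal matrices that commute with $J$. We write $u\cdot v$ for the real inner product and $u^\dagger v$ for the complex one.

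**Moments of a Fock state.** Put $x_u=u\cdot\boldsymbol r$, and let $\langle\cdot\rangle$ denote expectation in $|\boldsymbol f\rangle$, so that $\mu_t(u)=\langle x_{S^Tu}^t\rangle$. A Fock state is a product of phase invariant states. Hence $x_u$ is distributed as the sum of the independent symmetric variables $|u_j|x_j$.

Expanding in ladder operators gives $\langle x_j^2\rangle=f_j+\frac12$ and $\langle x_j^4\rangle=\frac34(2f_j^2+2f_j+1)$. Cumulants of independent variables add, so

$$\langle x_u^2\rangle=\sum_j\big(f_j+\tfrac12\big)|u_j|^2,\qquad 2\langle x_u^2\rangle^2-\tfrac23\langle x_u^4\rangle=\sum_jf_j(f_j+1)|u_j|^4.\tag{3}$$

In particular $\langle x_u^4\rangle\le3\langle x_u^2\rangle^2$, so $\|x_u^2|\boldsymbol f\rangle\|=O(F\|u\|^2)$. It follows that for $\|a\|,\|b\|\le2$ and real $t$ with $|t|\le1$,

$$\big\|\big((x_b+t)^2-x_a^2\big)|\boldsymbol f\rangle\big\|=O\big(F(\|b-a\|+|t|)\big).\tag{4}$$

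Indeed, if $h$ is the unit vector along $b-a$, then $x_b^2-x_a^2=\frac14\|b-a\|\,(x_{a+b+h}^2-x_{a+b-h}^2)$. The remaining terms $2tx_b+t^2$ contribute $O(F|t|)$.

Finally, the number operators $\hat n_l$ have integer spectra, so for every Fock state $|\boldsymbol g\rangle$,

$$I-|\boldsymbol g\rangle\langle\boldsymbol g|\ \preceq\ H_{\boldsymbol g}:=\sum_l(\hat n_l-g_l)^2.\tag{5}$$

*Proof of Theorem 1.* The operator $\mathcal UH_{\boldsymbol f}\mathcal U^\dagger$ is quartic in $\boldsymbol r$ and has expectation zero in $|\psi\rangle$. It therefore has expectation zero in any state with the same moments up to order four. By (5), that state is $|\psi\rangle$. ∎

**Removing the squeezing.** Williamson's theorem [13] states that for every positive definite real matrix $\Gamma$ there is a symplectic $R$ such that $R^T\Gamma R$ has the form $\operatorname{diag}(\nu_1,\dots,\nu_n,\nu_1,\dots,\nu_n)$. If $\mu_2'$ is positive definite, we can thus compute a symplectic $R$ with

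$$\mu_2'(Rv)=\mu_2'(R(iv))\quad\text{for all }v.\tag{6}$$

**Lemma 4.** *Let $\eta=e^{2s}\varepsilon_1$. The form $\mu_2'$ is positive definite, and for any symplectic $R$ satisfying (6), the matrix $T=S^TR$ obeys $\|T-W\|=O(\eta)$ for some unitary $W$.*

*Proof.* Put $q(y)=\mu_2'(S^{-T}y)$. For unit $y$, both $q(y)$ and $q(iy)$ are within $\eta\le c$ of $\langle x_y^2\rangle\ge\frac12$. So $q$ is positive definite and $q(iy)/q(y)=1+O(\eta)$.

Let $(v,y)$ be a pair of unit singular vectors of $T$, with $Tv=\sigma y$ and $T^Ty=\sigma v$. Since $TJ=JT^{-T}$ and $T^TJ=JT^{-1}$, the pair $(iv,iy)$ is singular with value $1/\sigma$. Now (6) reads $\sigma^2q(y)=\sigma^{-2}q(iy)$, so $\sigma=1+O(\eta)$.

Thus $T$ is within $O(\eta)$ of its orthogonal polar factor $W$. This factor sends $v$ to $y$ and $iv$ to $iy$ for every such pair, so it is unitary. ∎

**Finding the modes.** The next lemma is purely classical.

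**Lemma 5.** *Let $w_1,\dots,w_m\in\mathbb C^n$ be orthonormal, with $0\le m\le n$, and let*

$$K(u)=\sum_{j=1}^m\kappa_j|w_j^\dagger u|^4,\qquad2\le\kappa_j\le2F^2.$$

*Suppose we are given only a real quartic form $K'$ on $\mathbb R^{2n}$ with $|K'-K|\le\xi$ on the unit sphere, where $n^2F\xi$ is below a sufficiently small absolute constant. Then in time $\mathrm{poly}(n,\log F)$ we can find an orthonormal basis $u_1,\dots,u_n$ of $\mathbb C^n$ with*

$$\sum_l\|u_l-\tilde u_l\|^2=O(n\xi^2),$$

*where each $\tilde u_l$ is a unit vector that is either proportional to some $w_j$ or orthogonal to all of them.*

*Proof.* Let $\omega$ range over $\{\pm1,\pm i\}$. The scalar identity $\frac14\sum_\omega|a+\omega b|^4=|a|^4+|b|^4+4|a|^2|b|^2$ gives

$$\frac1{16}\sum_\omega\big[K(u+\omega v)-K(u)-K(\omega v)\big]=v^\dagger M(u)v,\tag{7}$$

where

$$M(u)=\sum_j\lambda_j(u)\,w_jw_j^\dagger,\qquad\lambda_j(u)=\kappa_j|w_j^\dagger u|^2.$$

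For unit $u$, the top eigenvalue of $M(u)$ is at least $u^\dagger M(u)u=K(u)$.

Replace $K$ by $K'$ on the left of (7). The terms of degree $0,1,3,4$ in $v$ cancel, leaving a real quadratic form that is invariant under $v\mapsto iv$. It equals $v^\dagger M'(u)v$ for a Hermitian matrix $M'(u)$ that we can compute. For unit $u$, (7) gives

$$\|M'(u)-M(u)\|\le\tfrac14(16+1+1)\xi\le5\xi.\tag{8}$$

We use the following standard consequence [14].

> $(*)$ If $u$ is a unit vector and $\lambda_j(u)$ exceeds all other eigenvalues of $M(u)$ by at least $\beta>0$, then any top unit eigenvector $z$ of $M'(u)$ is within $15\xi/\beta$ of $w_j$, up to a phase.

To check this, let $\cos\theta=|w_j^\dagger z|$ and $X=w_jw_j^\dagger-zz^\dagger$, which has trace norm $2\sin\theta$. Then

$$\beta\sin^2\theta\le\operatorname{Tr}[M(u)X]\le\operatorname{Tr}[(M(u)-M'(u))X]\le10\xi\sin\theta,$$

and the distance in question is at most $\sqrt2\sin\theta$.

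*The procedure.* Keep a list $z_1,\dots,z_k$, initially empty. Let $B$ be the $n\times k$ isometry nearest to $(z_1,\dots,z_k)$ in Hilbert–Schmidt norm, obtained by setting the singular values to $1$. Let $E$ be the range of $\Pi=I-BB^\dagger$. Repeat the following steps.

1. **Start.** Take an orthonormal basis of $E$ and choose a member $u$ with $K'(u)\ge n^{-2}$. If there is none, output the columns of $B$ together with this basis, and halt.
2. **Climb.** Find a unit $v\in E\cap u^\perp$ maximizing $v^\dagger M'(u)v$. If one of the four unit vectors $(u+\omega v)/\sqrt2$ has $K'\ge1.1K'(u)$, replace $u$ by it and climb again. Otherwise, or if $E\cap u^\perp=\{0\}$, go on.
3. **Extract.** Let $z$ be a top unit eigenvector of $M'(u)$. Append a top unit eigenvector of $M'(z)$ to the list.

We show by induction that, after relabeling and rephasing the $w_j$, we have $k\le m$ and $\|z_j-w_j\|\le15\xi$ for all $j\le k$.

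Assume this at the beginning of a round. By the choice of $B$, we have $\|B-(w_1,\dots,w_k)\|_{\rm HS}\le30\sqrt n\,\xi$. Hence $\Pi_0=I-\sum_{j\le k}w_jw_j^\dagger$ satisfies

$$\|\Pi-\Pi_0\|_{\rm HS}\le60\sqrt n\,\xi.\tag{9}$$

So for unit vectors $u\in E$ and $y\in\operatorname{span}(w_{k+1},\dots,w_m)$,

$$\lambda_j(u)=O(nF^2\xi^2)\le0.1\,n^{-2}\quad(j\le k),\qquad\|\Pi y\|^2\ge0.99.\tag{10}$$

*The procedure halts exactly when $k=m$.* If $k=m$, then (10) gives $K'(u)\le0.1n^{-2}+\xi<n^{-2}$ for every unit $u\in E$. If $k<m$, some member $u$ of the basis has $|w_m^\dagger u|^2\ge0.99/n$, and then $K'(u)\ge2(0.99/n)^2-\xi\ge n^{-2}$.

*The climb ends at a gap.* Since $K'\le2F^2+1$ on the sphere, the climb ends after $O(\log(2nF))$ steps, at a unit $u\in E$ with $K(u)\ge n^{-2}/2$. If it ends with a failed test, then by (7),

$$K(u)+K(v)+4v^\dagger M(u)v=\sum_\omega K\Big(\frac{u+\omega v}{\sqrt2}\Big)\le4.4K(u)+O(\xi).$$

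By (8) and the choice of $v$, every unit $v'\in E\cap u^\perp$ therefore satisfies

$$v'^\dagger M(u)v'\le0.85K(u)+O(\xi)\le0.86K(u).\tag{11}$$

This holds vacuously if $E\cap u^\perp=\{0\}$.

Some $j$ has $\lambda_j(u)\ge K(u)$, and $j>k$ by (10). Suppose a second index $l$ has $\lambda_l(u)\ge0.9K(u)$, so that also $l>k$. Choose a unit $y\in\operatorname{span}(w_j,w_l)$ orthogonal to $u$. Then $M(u)\succeq0.9K(u)\,yy^\dagger$, and $v'=\Pi y/\|\Pi y\|$ lies in $E\cap u^\perp$. But

$$v'^\dagger M(u)v'\ge0.9K(u)\|\Pi y\|^2\ge0.89K(u),$$

which contradicts (11). So $\lambda_j(u)$ exceeds all other eigenvalues by at least $0.1K(u)\ge n^{-2}/20$.

*Extraction finds a new mode.* By $(*)$, the vector $z$ is within $300n^2\xi$ of $w_j$, up to a phase. Hence $\lambda_j(z)\ge\frac32$, while $\lambda_l(z)\le2F^2(300n^2\xi)^2\le\frac12$ for $l\ne j$. Applying $(*)$ again with $\beta=1$ puts the appended vector within $15\xi$ of $w_j$, up to a phase. This completes the induction.

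When the procedure halts, the columns of $B$ have total squared distance $O(n\xi^2)$ from $w_1,\dots,w_m$. The other output vectors satisfy $\sum_{l>m}\|u_l-\Pi_0u_l\|^2=O(n\xi^2)$ by (9). For these take $\tilde u_l=\Pi_0u_l/\|\Pi_0u_l\|$, which at most doubles each distance. ∎

**Algorithm, correctness, and error analysis.** The full algorithm has three steps.

1. Compute a symplectic $R$ satisfying (6). (If $\mu_2'$ is not positive definite, which our hypothesis excludes, return the vacuum.)
2. Apply Lemma 5 to $K'(u)=2\mu_2'(Ru)^2-\frac23\mu_4'(Ru)$, and let $Y$ be the unitary with columns $u_1,\dots,u_n$.
3. Return the Gaussian unitary $\mathcal V$ with symplectic matrix $(RY)^{-T}$ and displacement $d'$, and the occupations $g_l=\lfloor\mu_2'(Ru_l)\rfloor$.

If $\mathcal U$ is promised to be linear optical, one can take $R=I$ and $d'=0$, and then $\mathcal V$ is linear optical too.

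*Proof of Theorem 2.* Take $T$, $W$, and $\eta$ from Lemma 4. Then $\|T\|\le2$, $\|R\|\le2e^s$, and $\mu_t(Ru)=\langle x_{Tu}^t\rangle$. For unit $u$ we have $\mu_2(Ru)=O(F)$, so (3) gives

$$\begin{aligned}K'(u)&=\sum_jf_j(f_j+1)|(Tu)_j|^4+O(F\eta+e^{4s}\varepsilon_2)\\&=\sum_jf_j(f_j+1)|(Wu)_j|^4+O(F^2\eta+e^{4s}\varepsilon_2).\end{aligned}$$

Thus Lemma 5 applies with $\xi=O(\varepsilon)$ and with $w_j=W^\dagger e_j$ for the occupied modes $j$.

Put $a_l=W\tilde u_l$ and $\Delta_l=\|u_l-\tilde u_l\|+\varepsilon$. Then

$$\|Tu_l-a_l\|+\|T(iu_l)-ia_l\|=O(\Delta_l),\qquad\sum_l\Delta_l^2=O(n\varepsilon^2).\tag{12}$$

The unit vector $a_l$ is supported either on one occupied mode or entirely on empty modes. In both cases $|\boldsymbol f\rangle$ is an eigenvector of the number operator $\frac12(x_{a_l}^2+x_{ia_l}^2-1)$ of the mode $a_l$, with integer eigenvalue $\langle x_{a_l}^2\rangle-\frac12$. This integer is $g_l$, because (12) gives

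$$|\mu_2'(Ru_l)-\langle x_{a_l}^2\rangle|=O(F\Delta_l)=O(c)<\tfrac12 .$$

Now let $\mathcal G=\mathcal V^\dagger\mathcal U$. By the choice of $\mathcal V$, we have $\mathcal G^\dagger x_u\mathcal G=x_{TYu}+(RYu)\cdot(d-d')$. Therefore

$$\mathcal G^\dagger\hat n_l\mathcal G=\tfrac12\big[(x_{Tu_l}+t_l)^2+(x_{T(iu_l)}+t_l')^2-1\big],\qquad|t_l|,|t_l'|\le2e^s\varepsilon_0\le2\varepsilon.$$

Comparing this with the number operator of $a_l$ by means of (4) and (12) gives $\|(\mathcal G^\dagger\hat n_l\mathcal G-g_l)|\boldsymbol f\rangle\|=O(F\Delta_l)$. By (5),

$$1-|\langle\boldsymbol g|\mathcal G|\boldsymbol f\rangle|^2\le\sum_l\|(\hat n_l-g_l)\,\mathcal G|\boldsymbol f\rangle\|^2=O(nF^2\varepsilon^2).\qquad∎$$

**Estimating the moments.** We use the median-of-means estimator [15]. From $N$ independent samples of a variable with variance $v$, it estimates the mean to within $O(\sqrt{v\log(1/\delta')/N})$ with probability at least $1-\delta'$, provided $N$ exceeds a constant times $\log(1/\delta')$.

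*Proof of Corollary 3.* A heterodyne outcome is a vector $z\in\mathbb R^{2n}$ such that $u\cdot z$ is distributed as $x_u$ in the state $|\psi\rangle$ plus an independent centered Gaussian of variance $\|u\|^2/2$ [13]. In particular, $\mathbb Ez=d$.

Pair up the outcomes, set $y=(z-\tilde z)/\sqrt2$ for each pair $(z,\tilde z)$, and let $m_t(u)=\mathbb E(u\cdot y)^t$. Additivity of cumulants gives

$$\mu_2=m_2-\tfrac12\|u\|^2,\qquad\mu_4=3\mu_2^2+2(m_4-3m_2^2).\tag{13}$$

Put $\sigma^2=Fe^{2s}$ and $\tau=\sqrt{\log(2n/\delta)/N}\le1$. We have $\langle x_j^8\rangle=O(F^4)$, and only even powers survive in the eighth moment of a sum of independent symmetric variables. So $\langle x_u^8\rangle=O(F^4\|u\|^8)$, and every coordinate of $z-d$ or of $y$ has eighth moment $O(\sigma^8)$. By Hölder's inequality, monomials of degree $t\le4$ in these coordinates have variance $O(\sigma^{2t})$.

Apply median-of-means with a union bound over $O(n^4)$ quantities. With probability at least $1-\delta$, this estimates every coordinate of $d$ to within $O(\sigma\tau)$, and the mean of every monomial of degree $t\in\{2,4\}$ in $y$ to within $O(\sigma^t\tau)$. A unit vector has $\ell_1$ norm at most $\sqrt{2n}$, so the error in $m_t$ on the sphere is $O(n^{t/2}\sigma^t\tau)$. Substituting into (13) yields

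$$\varepsilon_0=O(\sqrt n\,\sigma\tau),\qquad\varepsilon_1=O(n\sigma^2\tau),\qquad\varepsilon_2=O(n^2\sigma^4\tau).$$

Hence $\varepsilon=O(n^2F^3e^{8s}\tau)$. The stated $N$ ensures both that $n^2F\varepsilon\le c$ and that the error in (1) is at most $\gamma$. ∎

## Broad impact

The proof identifies the learning of BosonSampling states as a source separation problem. Second moments serve to remove the squeezing and to read off occupations. The fourth cumulant finds the occupied modes, and the integrality of photon number turns accurate modes into high fidelity. Empty modes never have to be told apart, and equal occupations need no special treatment.

We do not claim that the exponents are optimal. The $n^8$ term in Corollary 3 comes from the threshold $n^2F\varepsilon\le c$ combined with entrywise estimation of the moments, and sharpening either would reduce it.

## References

[1] S. Aaronson and A. Arkhipov, "The computational complexity of linear optics", STOC (2011), arXiv:1011.3245.

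[2] S. Aaronson and S. Grewal, "Efficient tomography of non-interacting-fermion states", TQC (2023), arXiv:2102.10458.

[3] J. T. Iosue, Y.-X. Wang, I. Datta, S. Ghosh, C. Oh, B. Fefferman, and A. V. Gorshkov, "Higher moment theory and learnability of bosonic states", arXiv:2510.01610, and the extended abstract "The learnability of BosonSampling states". Numbered citations refer to the manuscript dated August 2026.

[4] F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone, and S. F. E. Oliviero, "Learning quantum states of continuous-variable systems", Nature Physics **21**, 2002 (2025), arXiv:2405.01431.

[5] X. Zhao, P. Liao, F. A. Mele, U. Chabaud, and Q. Zhuang, "Complexity of quantum tomography from genuine non-Gaussian entanglement", Nature Communications **17**, 373 (2026), arXiv:2411.01609.

[6] M. Idel, S. Soto Gaona, and M. M. Wolf, "Perturbation bounds for Williamson's symplectic normal form", Linear Algebra and its Applications **525**, 45 (2017), arXiv:1609.01338.

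[7] P. Comon, "Independent component analysis, a new concept?", Signal Processing **36**, 287 (1994).

[8] A. Frieze, M. Jerrum, and R. Kannan, "Learning linear transformations", FOCS (1996).

[9] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals", IEE Proceedings F **140**, 362 (1993).

[10] D. Hsu and S. M. Kakade, "Learning mixtures of spherical Gaussians: moment methods and spectral decompositions", ITCS (2013), arXiv:1206.5766.

[11] S. Arora, R. Ge, A. Moitra, and S. Sachdeva, "Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders" (2012), arXiv:1206.5349.

[12] L. Aolita, C. Gogolin, M. Kliesch, and J. Eisert, "Reliable quantum certification for photonic quantum technologies" (2014), arXiv:1407.4817.

[13] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).

[14] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III", SIAM Journal on Numerical Analysis **7**, 1 (1970).

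[15] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: a survey", Foundations of Computational Mathematics **19**, 1145 (2019).
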